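# Short proofs of the theorems behind information-connecting local discovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** The information-connecting method of Rong and Liu for local discovery in Bayesian networks (BNs) rests on two principal theorems. This paper gives a short, self-contained treatment of each. First, we consider their theorem on the power and reliability of conditional independence (CI) tests. One change of variable in the central $\chi^2$ integral replaces the analysis of noncentral densities. It proves seven of the eight assertions as stated. The eighth is shown to hold when the noncentrality is kept fixed and to be false as printed. Second, we prove their structure theorem for extended Markov boundaries at full strength, directly from the definition of d-separation. Finally, we deduce the correctness of their refining procedure.

**Keywords:** Bayesian network; local discovery; Markov boundary; CI test; noncentral $\chi^2$ distribution

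**Mathematics Subject Classification:** 62H22, 60E15, 68T20

## 1. Introduction

A Bayesian network (BN) $(\mathbb G,\mathbb P)$ describes the dependence among a finite set $\boldsymbol V$ of variables by a directed acyclic graph. Local discovery asks only for the part of this graph near a target $T$. The usual goals are the set $PC_T$ of its parents and children, and its Markov boundary (MB) $MB_T$, which also contains the spouses [2].

Independence-based algorithms look for these sets through conditional independence (CI) tests, and they stop too early when data are scarce. Rong and Liu [1] proposed the `ICPC` algorithm as a remedy: it hides one variable $Y$ at a time and searches again. Two theorems support the method. Their Theorem 1 describes how CI tests behave on insufficient data. Their Theorem 3 identifies the MB of $T$ once $Y$ is hidden, called the extended Markov boundary (EMB).

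This paper simplifies both proofs. Their Theorem 3 is proved in full. Their Theorem 1 cannot be proved as printed, because one of its eight assertions is false. We prove the other seven, disprove the eighth, and prove its correct form.

Section 2 reviews the available proofs. Sections 3 and 4 state the results on CI tests and on EMBs, and Section 5 concludes. Proofs and acronyms are collected in the appendices.

## 2. Motivation

The available arguments leave two problems, $\mathscr P_1$ and $\mathscr P_2$.

**Problem $\mathscr P_1$** is to compare tails of $\chi^2$ distributions with less machinery. The proof in [1, Appendix A.1] has three stages:

1. A monotone likelihood ratio is established for noncentral densities, by regrouping a double series and differentiating in the noncentrality.
2. This is integrated over each of the two tails.
3. A convolution argument for each tail converts monotonicity in the threshold into monotonicity in the degrees of freedom.

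The shortest route that we know in the literature quotes the first stage as a classical fact and keeps the other two. The third goes back to Das Gupta and Sarkar [3]; see also Finner and Roters [4]. Alternatively, Segura [5, Theorems 4 and 6] treated tail ratios of consecutive orders through Riccati equations and bounds for Bessel functions.

We need only the central case of Segura's statement (Lemma 1 below). The statement is therefore known; our contribution is to read it off one formula and to reduce the theorem to it. Rescaling incomplete gamma integrals to $(0,1)$ and $(1,\infty)$, as we do, is a standard device; see, for example, Pinelis [6].

**Problem $\mathscr P_2$** is to find the EMB without auxiliary theory. The proof in [1, Appendix A.2] uses characterizations of adjacency and of uncoupled colliders, an upper bound obtained from the intersection property, and five cases.

A shorter derivation combines two general theorems. One characterizes the blanket within a subset of the variables (Cohen and Parmentier [7, Theorem 1]). The other is the moral graph criterion of Lauritzen et al. [8]. The work then lies in the proofs of those theorems.

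Our proof uses none of these results, but it borrows two ideas. Blankets with hidden variables were described through collider paths by Richardson [9] and by Pellet and Elisseeff [10]. Cutting a path at its first exit from a set is a familiar step, used in [7]. The effect of deleting a childless node is also described by Mokhtarian et al. [11].

## 3. Power and reliability of CI tests

This section deals with $\mathscr P_1$.

### 3.1. CI test

We use the model of [1, Appendix A.1].

- The conditional mutual information is $0$ with prior probability $g_0\in(0,1)$. The remaining mass has density $g_+$ on $(0,\infty)$. This prior is fixed.
- When the information equals $\tau$, the test statistic has the law $\chi^2(k,2n\tau)$. Here $n$ is the data size and $k>0$ is the number of valid degrees of freedom.
- The test declares independence when the statistic is at most $x\triangleq\chi^2_\alpha(r)$. This is the upper $\alpha$-quantile for $r$ theoretical degrees of freedom, with $\alpha\in(0,1)$ fixed.

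In [1], $k=r_n$ is nondecreasing in $n$ and is held fixed when $r$ varies. The data are insufficient when $r_n<r$.

Let $\mathrm E$ be the event that independence holds, and $\mathrm E_{\mathcal D}$ the event that the test declares it. Parts (a)–(d) of [1, Theorem 1] concern

$$
P_a\triangleq \mathrm P(\mathrm E_{\mathcal D}\mid \mathrm E),\quad
P_b\triangleq \mathrm P(\mathrm E_{\mathcal D}^{\rm c}\mid \mathrm E^{\rm c}),\quad
P_c\triangleq \mathrm P(\mathrm E\mid \mathrm E_{\mathcal D}),\quad
P_d\triangleq \mathrm P(\mathrm E^{\rm c}\mid \mathrm E_{\mathcal D}^{\rm c}).
$$

We regard these as functions of three separate arguments $(n,k,r)$. The following result is proved in Appendix A.1.

**Theorem 1.** *When one argument increases and the other two are fixed, the four probabilities behave as follows. All the monotonicities are strict.*

| | $r$ increases | $k$ increases | $n$ increases |
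|---|---|---|---|
| $P_a$ | increases | decreases | is constant |
| $P_b$ | decreases | increases | increases |
| $P_c$ | decreases | increases | increases |
| $P_d$ | increases | decreases | increases |

The first column gives the four assertions of [1, Theorem 1] about $r$. With $k=r_n$, the last two columns give its assertions that $P_a$ decreases with $n$ and that $P_b$ and $P_c$ increase with $n$.

### 3.2. The eighth assertion

The remaining assertion of [1] is that $P_d$ decreases with $n$. The proof there accounts for the growth of $r_n$, but not for the growth of the noncentrality $2n\tau$. With the noncentrality kept fixed, the assertion is true: it is the middle entry of the last row.

As printed, it is false. By the last entry of the table, $P_d$ strictly increases from $n$ to $n'>n$ whenever $r_n=r_{n'}$. Requiring $r_n$ to grow strictly, or quickly, does not repair it, as the next result shows. Its proof is in Appendix A.2.

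**Proposition 1.** *Let $g_+$ have bounded support, let $n<n'$, and let $k,k'$ be any positive integers. Then $P_d(n,k,r)<P_d(n',k',r)$ for all sufficiently large $r$.*

For large $r$ both datasets are insufficient, so these counterexamples satisfy the hypothesis of [1, Theorem 1].

## 4. Theoretical basis of `ICPC`

This section deals with $\mathscr P_2$. Write $PA_A$, $CH_A$ and $SP_A$ for the parents, children and spouses of a node $A$. Put $PC_A\triangleq PA_A\cup CH_A$ and $MB_A\triangleq PC_A\cup SP_A$.

**Definition 1** ([1]). *Let $T\neq Y$ and $\boldsymbol W\triangleq\boldsymbol V\setminus\{T,Y\}$. A set $\boldsymbol M\subseteq\boldsymbol W$ is a blanket if $T\perp\!\!\!\perp\boldsymbol W\setminus\boldsymbol M\mid\boldsymbol M$. A blanket that is minimal under inclusion is a $Y$-EMB of $T$.*

The next theorem is [1, Theorem 3], with an exact description added in the second case. It is proved in Appendix A.3.

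**Theorem 2.** *In a BN satisfying the faithfulness condition, $T$ has exactly one $Y$-EMB, denoted by $MB_T^{(Y)}$.*

- *If $Y\in PA_T$, or $Y\in CH_T$ with $CH_Y\ne\emptyset$, or $Y\in SP_T$, then $MB_T^{(Y)}=(MB_T\cup MB_Y)\setminus\{T,Y\}$.*
- *If $Y\in CH_T$ with $CH_Y=\emptyset$, then $PC_T\setminus\{Y\}\subseteq MB_T^{(Y)}\subseteq MB_T\setminus\{Y\}$. More precisely, $MB_T^{(Y)}$ consists of the parents, children and spouses of $T$ in $\mathbb G-Y$.*
- *If $Y\notin MB_T$, then $MB_T^{(Y)}=MB_T$.*

The correctness of the refining procedure of `ICPC`, which is [1, Theorem 4], is deduced in Appendix A.4.

**Corollary 1.** *Under the same condition, let $MB_T^{(Y)}\cap MB_T\subseteq\boldsymbol M\subseteq MB_T^{(Y)}$ and $X\in\boldsymbol M$. Then $X\notin MB_T$ if and only if $T\perp\!\!\!\perp X\mid(\boldsymbol M\setminus\{X\})\cup\{Y\}$.*

## 5. Conclusions and Discussion

The theorem on CI tests reduces to the monotonicity of one exponential function. The theorem on EMBs reduces to the fact that two colliders cannot be consecutive on a path. We close with two remarks.

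- *Why the eighth assertion is different.* In (A.3) below, both posterior odds are expectations of products. More data give smaller factors and more of them. The two effects agree for $P_c$, whose factors are below $1$. They compete for $P_d$, whose factors are above $1$.
- *What remains of its application.* The bound $P_d\geqslant(1-g_0)/(1-(1-\alpha)g_0)$ in [1, Section 3.1] was derived from the false assertion. Formula (A.3) gives $P_d>1-g_0$, and this value is approached as $g_+$ concentrates near $0$. However, (A.1) and (A.3) also give $P_d\to1$ as $r\to\infty$ with $n,k$ fixed. Within the model, a declared dependence is therefore still reliable when $r$ is large enough.

## A. Proofs

### A.1. Proof of Theorem 1

Let $f_k$ and $F_k$ be the density and distribution function of the central $\chi^2(k)$ law, and put $\bar F_k\triangleq1-F_k$. We begin with a lemma on the two ratios

$$
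L(k,x)\triangleq\frac{F_{k+2}(x)}{F_k(x)},\qquad U(k,x)\triangleq\frac{\bar F_{k+2}(x)}{\bar F_k(x)}\qquad(k,x>0).
$$

**Lemma 1.** *We have $0<L<1<U$. Both ratios strictly increase with $x$ and strictly decrease with $k$.*

*Proof.* Put $c\triangleq(x/2)^{k/2}\mathrm e^{-x/2}/\Gamma(k/2+1)$, and write

$$
f_k(t)\,\mathrm dt=\frac{\mathrm e^{-t/2}}{\Gamma(k/2+1)}\,\mathrm d\big[(t/2)^{k/2}\big].
$$

Integration by parts gives $F_k(x)=c+F_{k+2}(x)$. The substitution $t=xv^{2/k}$ gives $f_k(t)\,\mathrm dt=c\,w(v)\,\mathrm dv$, where $w(v)\triangleq\exp\{x(1-v^{2/k})/2\}$. Hence

$$
L=1-\Big(\int_0^1w(v)\,\mathrm dv\Big)^{-1},\qquad
U=1+\Big(\int_1^\infty w(v)\,\mathrm dv\Big)^{-1}.\tag{A.1}
$$

For $0<v<1$, the integrand strictly increases with $x$ and strictly decreases with $k$. For $v>1$ it does the opposite. □

*Proof of Theorem 1.* The law $\chi^2(k,2\lambda)$ is the mixture of the laws $\chi^2(k+2j)$ with Poisson weights $\mathrm e^{-\lambda}\lambda^j/j!$. This is the classical series that defines its density in [1].

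Let $\tau$ have density $g_+/(1-g_0)$, let $N$ be an independent Poisson process of rate one, and put $J\triangleq N(n\tau)$. Then

$$
P_a=F_k(x),\qquad P_b=\mathbb E\,\bar F_{k+2J}(x).\tag{A.2}
$$

Increasing $k$ adds an independent positive variable to $\chi^2(k)$. Thus $F_k(x)$ decreases with $k$, and $x=\chi^2_\alpha(r)$ increases with $r$. Also, $J$ is nondecreasing in $n$. The first two rows of the table follow.

Next, put $\kappa\triangleq(1-g_0)/g_0$. Bayes' rule, (A.2) and telescoping give

$$
\begin{aligned}
\frac{1-P_c}{P_c}&=\kappa\,\frac{1-P_b}{P_a}=\kappa\,\mathbb E\prod_{i=0}^{J-1}L(k+2i,x),\\
\frac{P_d}{1-P_d}&=\kappa\,\frac{P_b}{1-P_a}=\kappa\,\mathbb E\prod_{i=0}^{J-1}U(k+2i,x).
\end{aligned}\tag{A.3}
$$

By Lemma 1, increasing $r$ raises every factor, and increasing $k$ lowers every factor. Increasing $n$ appends factors, which are below $1$ in the first product and above $1$ in the second. The last two rows follow.

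The changes are strict, because $J\geqslant1$ with positive probability, and any increase of $n$ increases $J$ with positive probability. □

### A.2. Proof of Proposition 1

This subsection is needed only for the counterexamples.

*Proof.* Let $m\in(0,\infty)$ be the essential supremum of $\tau$, and fix $m'\in(0,m)$. Put $s\triangleq\sqrt x$, so that $s\to\infty$ as $r\to\infty$.

For a standard normal vector $Z$ in $\mathbb R^k$, the variable $\|Z+\mu e_1\|^2$ has the law $\chi^2(k,\mu^2)$. Since $Z_1+\mu\leqslant\|Z+\mu e_1\|\leqslant\|Z\|+\mu$ for $\mu\geqslant0$, we have

$$
\mathrm P(\tau>m')\,\mathrm P\big(Z_1>s-\sqrt{2nm'}\big)\leqslant P_b\leqslant\mathrm P\big(\|Z\|>s-\sqrt{2nm}\big).
$$

Moreover, $1-P_a=\mathrm P(\|Z\|>s)$. As $u\to\infty$, both $\log\mathrm P(Z_1>u)$ and $\log\mathrm P(\|Z\|>u)$ equal $-u^2/2+O(\log u)$. Using (A.3), and letting first $r\to\infty$ and then $m'\uparrow m$, we obtain

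$$
\lim_{r\to\infty}\frac1s\log\frac{P_d}{1-P_d}=\sqrt{2nm}.
$$

This limit does not depend on $k$ and strictly increases with $n$. □

### A.3. Proof of Theorem 2

We first recall the definitions [2]. A *path* has distinct nodes and may traverse edges in either direction. An interior node is a *collider* if both of its edges on the path point into it. A path is *open given* $\boldsymbol S$ if no interior noncollider lies in $\boldsymbol S$, and every collider lies in $\boldsymbol S$ or has a descendant there.

Under faithfulness, $T\perp\!\!\!\perp\boldsymbol A\mid\boldsymbol S$ holds exactly when no path from $T$ to $\boldsymbol A$ is open given $\boldsymbol S$. We also use weak union: $T\perp\!\!\!\perp\boldsymbol A\cup\boldsymbol C\mid\boldsymbol S$ implies $T\perp\!\!\!\perp\boldsymbol A\mid\boldsymbol S\cup\boldsymbol C$.

Call a path a *link* if all its interior nodes are colliders. Two colliders cannot be consecutive, so a link is a single edge or has the form $A\to C\leftarrow A'$. Thus $MB_A$ is the set of nodes joined to $A$ by a link.

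*Proof of Theorem 2.* Call a path from $T$ to a node of $\boldsymbol W$ *good* if every interior node other than $Y$ is a collider and, when $Y$ is childless, the path avoids $Y$. Let $\boldsymbol B\subseteq\boldsymbol W$ be the set of nodes at which good paths end.

**$\boldsymbol B$ is a blanket.** Suppose a path from $T$ to $\boldsymbol W\setminus\boldsymbol B$ is open given $\boldsymbol B$. Cut it at its first node $X\in\boldsymbol W\setminus\boldsymbol B$. The remaining interior nodes other than $Y$ lie in $\boldsymbol B$, so they are colliders. A childless $Y$ cannot be interior, since it would block the path. The cut path is therefore good, contradicting $X\notin\boldsymbol B$.

**Every blanket contains $\boldsymbol B$.** A good path ending at $X$ is open given $\boldsymbol W\setminus\{X\}$. Indeed, only $Y$ could block it, and only as a collider. In that case the neighbors of $Y$ on the path are not colliders, so the path is $T\to Y\leftarrow X$. As the path is good, $Y$ has a child, and by acyclicity this child lies in $\boldsymbol W\setminus\{X\}$. So $Y$ does not block the path either.

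Hence $T$ and $X$ are dependent given $\boldsymbol W\setminus\{X\}$, and by weak union no blanket omits $X$. It follows that $\boldsymbol B$ is the unique $Y$-EMB.

**Identification of $\boldsymbol B$.** A good path is either a link avoiding $Y$, or a link from $T$ to $Y$ followed by a link from $Y$.

If $CH_Y=\emptyset$ or $Y\notin MB_T$, the good paths are exactly the links from $T$ in $\mathbb G-Y$. This proves the second statement. It also proves the third, because no link from $T$ meets a node $Y\notin MB_T$.

In the first statement, $Y\in MB_T$ and $CH_Y\neq\emptyset$. Every link from $T$ to $\boldsymbol W$ is then good, so

$$
MB_T\cap\boldsymbol W\subseteq\boldsymbol B\subseteq(MB_T\cup MB_Y)\cap\boldsymbol W.
$$

For $X\in(MB_Y\setminus MB_T)\cap\boldsymbol W$, take a link from $T$ to $Y$ and a link from $Y$ to $X$. Apart from $Y$, the first contains only $T$ and possibly a child of $T$. Likewise, the second contains only $X$ and possibly a child of $X$. A common node other than $Y$ would therefore put $X$ in $MB_T$. So the two links form a good path, and $X\in\boldsymbol B$. □

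### A.4. Proof of Corollary 1

*Proof.* Put $\boldsymbol S\triangleq(\boldsymbol M\setminus\{X\})\cup\{Y\}$. By Theorem 2, $\boldsymbol S\supseteq PC_T\setminus\{X\}$. If $X\in MB_T$, a link from $T$ to $X$ is thus open given $\boldsymbol S$, and the independence fails.

If $X\notin MB_T$, then $MB_T^{(Y)}\not\subseteq MB_T$. The first case of Theorem 2 must apply, and it gives $\boldsymbol S\supseteq MB_T$. Suppose a path from $T$ to $X$ is open given $\boldsymbol S$, and cut it at its first node outside $\boldsymbol S\cup\{T\}$. The result is a link from $T$ that ends outside $MB_T$, which is impossible. □

## B. Acronyms

| Acronym | Meaning |
|---|---|
| BN | Bayesian network |
| CI | conditional independence |
| EMB | extended Markov boundary |
| `ICPC` | the information-connecting algorithm of [1] |
| MB | Markov boundary |
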